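# The Number of Assays Needed for Full-Cohort Efficiency and Oracle Variable Selection in the Additive Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-cohort study saves assays at the price of precision. We ask how many assays are needed to lose nothing. The covariates are time-independent analytes, and an assay measures one analyte, without error, in an adaptively chosen mixture of specimens. Suppose that the cohort yields $D$ cases and that $k$ of $d$ candidate analytes enter an additive hazards model. We construct a procedure that selects the true model and attains its full-cohort semiparametric efficiency bound with at most $\{1+o(1)\}kD+O(d\log D)$ assays. The main conditions are well-conditioned sub-Gaussian covariates, hazards of a common order, a Lipschitz baseline hazard, $k^2=o(D)$, and relative effects of larger order than $\{\log(2d)/D\}^{1/2}$. Conversely, suppose that the covariates have a smooth density, censoring is independent of them within strata, and the nonzero relative effects are of order $k^{-1/2}$. Then every efficient procedure needs $\{1-o(1)\}kD$ assays, even if it is told the true model. For general effect sizes our upper and lower bounds agree up to $o(kD)+O(d\log D)$. In a Cox model with such covariates and hazard ratios below $e^2$, each relevant analyte instead requires asymptotically as many assays as there are cohort members.

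**Keywords:** Adaptive Design; Additive Hazards Model; Case-Cohort Design; Semiparametric Efficiency; Specimen Pooling; Variable Selection

## 1 Introduction

Epidemiological cohorts often store a specimen from each participant and decide much later which specimens to analyze. The case-cohort design (Prentice, 1986) and its stratified version (Borgan et al., 2000) limit the laboratory work to the cases and a random subcohort. In the Atherosclerosis Risk in Communities (ARIC) data analyzed by Ni & Cai (2018), C-reactive protein was measured on 1,568 of 12,199 participants, 638 of whom were cases. Sampling the subcohort inflates the variance of the estimator, and the cost is incurred again for every candidate biomarker.

The additive hazards model is a natural choice when excess risk is of interest. Lin & Ying (1994) gave an explicit estimator and studied the information bound, and Kulich & Lin (2000) adapted the estimator to case-cohort data. Martinussen & Scheike (2009) and Lin & Lv (2013) studied penalized selection in the full cohort. Ni & Cai (2018) proved the oracle property of the SCAD estimator under a stratified case-cohort design when $d^2/n\to0$. Their benchmark is the case-cohort estimator of the true model, and all $d$ covariates are measured on every sampled subject. An investigator would prefer the precision of the full cohort, and would like to know the least laboratory work that delivers it.

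Optimal two-phase designs (Tao et al., 2020) decide whom to assay. Specimens can also be mixed before they are assayed. Weinberg & Umbach (1999) introduced regression on pooled exposures for case-control studies, Saha-Chaudhuri & Weinberg (2013) treated event times, and Schisterman et al. (2010) combined pooled with individual assays. In genetics, pools serve as a marginal screen before individual typing (Sham et al., 2002). Sparse regression with few individual measurements was studied by Cesa-Bianchi et al. (2011) and Murata & Suzuki (2018). Li et al. (2022) quantified the loss from using marginal summaries with an external covariance estimate. To our knowledge, the number of assays required for efficient regression, minimized over all adaptive pooling designs, has not been determined.

In this paper we find its leading term for the additive hazards model, under the conditions summarized in the abstract. Each analyte that contributes materially to the hazard costs one assay per case. The noncases add nothing to the leading term, and screening the candidates costs $O(\log D)$ assays for each. Our main technical result is the matching lower bound, which allows every pool to depend on all earlier results.

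## 2 Additive Hazards Model with a Pooled Design

The cohort consists of $n$ independent and identically distributed subjects followed over $[0,1]$. Subject $i$ has a stratum $\sigma_i$, a vector $Z_i\in\mathbb R^d$ of analyte concentrations, a failure time $T_i$ and a censoring time $C_i$. The two times are independent given $(Z_i,\sigma_i)$. Let $X_i=\min(T_i,C_i,1)$, $\Delta_i=I(T_i=X_i)$, $Y_i(t)=I(X_i\ge t)$, $N_i(t)=\Delta_iI(X_i\le t)$ and $D=\sum_i\Delta_i$. The hazard is

$$h(t\mid Z_i,\sigma_i)=\varepsilon\, r(t,Z_i),\qquad r(t,z)=h_0(t)+\beta_0^Tz. \tag{1}$$

The known scale $\varepsilon\in(0,1]$ represents the order of the event rate and may tend to zero. We put $\nu=n\varepsilon$, which is the order of $D$. Let $S$ be the support of $\beta_0$, $k=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. All these quantities may depend on $n$.

The phase-one data $(\sigma_i,X_i,\Delta_i)$, $i\le n$, are known at the outset. An *assay* consists of choosing an analyte $j$ and weights $c_1,\dots,c_n$, and observing

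$$\sum_{i=1}^nc_iZ_{ij}. \tag{2}$$

For nonnegative weights, (2) is a known multiple of the concentration in a pool whose aliquots are proportional to $c_i$. An individual assay has one nonzero weight. A *design* performs finitely many assays in sequence. Each choice, including the decision to stop, may depend on the phase-one data, earlier results and independent randomization. Let $a_j$ be the number of assays of analyte $j$. Our procedure uses nonnegative weights, while our lower bounds allow real weights.

Write $M_i(t)=N_i(t)-\varepsilon\int_0^tY_i(s)r(s,Z_i)ds$ and $v^{\otimes2}=vv^T$, and define

$$e(t)=\frac{E\{Y(t)Z_S/r(t,Z)\}}{E\{Y(t)/r(t,Z)\}},\quad \psi_i=\int_0^1\frac{Z_{iS}-e(t)}{r(t,Z_i)}dM_i(t),\quad \mathcal I=E\int_0^1\frac{Y(t)\{Z_S-e(t)\}^{\otimes2}}{r(t,Z)}dt.$$

Here $\psi_i$ is the efficient score when $S$ is known and the whole cohort is measured (Lin & Ying, 1994; McKeague & Sasieni, 1994). We call $\hat\beta$ *full-cohort efficient* if, for every deterministic sequence $u\in\mathbb R^k$ of bounded norm,

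$$\nu^{1/2}u^T(\hat\beta_S-\beta_{0S})=\nu^{-1/2}\sum_{i=1}^nu^T\mathcal I^{-1}\psi_i+o_p(1). \tag{3}$$

In a fixed model, (3) characterizes the regular estimators that attain the information bound (van der Vaart, 1998, Lemma 25.23).

Our starting point is the full-cohort log-likelihood, which up to a constant is

$$\sum_i\Delta_i\log\{h_0(X_i)+\beta^TZ_i\}-\varepsilon\sum_i\int_0^{X_i}h_0(t)dt-\varepsilon\beta^T\sum_iX_iZ_i. \tag{4}$$

The covariates of the noncases enter only through the last sum. One pool, with aliquots proportional to follow-up time, supplies that sum.

## 3 Variable Selection and Efficient Estimation with a Pooled Design

### 3.1 Selection procedure

Choose a small $\rho>0$ and put $n'=\lceil\rho n\rceil$, $m=\lceil\rho\nu\rceil$ and $J=\lceil\nu^{2/5}\rceil$. The first $2n'$ subjects form the *pilot cohort*, and the other $n_1=n-2n'$ form the *main cohort*. Pair the pilot subjects and define, for $i\le n'$,

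$$V_i=Z_{2i-1}-Z_{2i},\quad \check X_i=\min(X_{2i-1},X_{2i}),\quad y_i=\int_0^1Y_{2i-1}Y_{2i}\,d(N_{2i-1}-N_{2i}).$$

We use a quadratic loss of the type in Martinussen & Scheike (2009) and Ni & Cai (2018), with risk sets restricted to pairs:

$$\tilde L(\beta)=\tfrac12\beta^T\tilde A\beta-\beta^T\tilde b,\qquad \tilde A=\frac1m\sum_{i\le m}\check X_iV_i^{\otimes2},\qquad \tilde b=\frac1{n'\varepsilon}\sum_{i\le n'}y_iV_i.$$

Its gradient is

$$\nabla\tilde L(\beta)=\sum_{i\le n'}\Big\{\frac{I(i\le m)\check X_iV_i^T\beta}{m}-\frac{y_i}{n'\varepsilon}\Big\}V_i. \tag{5}$$

The coefficients in braces are known once the analytes in the support of $\beta$ have been measured on the first $2m$ subjects. Separating the subjects with positive and negative weights gives two pools, from which the whole gradient is obtained with $2d$ assays. Given $\lambda>0$ and $R>1$, selection proceeds as follows.

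**Step 1.** Set $W=\emptyset$ and $\beta=0$, and obtain $\tilde b=-\nabla\tilde L(0)$. Put $\tau_0=\max(\|\tilde b\|_\infty,R\lambda)$ and $\tau_\ell=\max\{(1-1/R)^\ell\tau_0,R\lambda\}$. Begin with round $\ell=0$.

**Step 2.** Obtain $g=\nabla\tilde L(\beta)$ and set $\mathcal A=\{j:|g_j|>\tau_\ell\}$. If $\mathcal A=\emptyset$ and $\tau_\ell=R\lambda$, stop and return $\hat S=W$ and $\tilde\beta=\beta$.

**Step 3.** Assay the analytes in $\mathcal A$ individually on the first $2m$ subjects and add them to $W$. Let $\beta$ minimize $\tilde L$ over vectors supported on $W$. While some $j\in W$ has $|\beta_j|\le\lambda$, delete one such $j$ and refit. Increase $\ell$ by one and return to Step 2.

The alternation of additions and deletions comes from Zhang (2011), and addition by thresholding from Donoho et al. (2012). The slowly falling threshold controls both the number of rounds and the number of analytes ever added.

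### 3.2 Estimating equation

Divide $(0,1]$ into equal intervals $I_1,\dots,I_J$.

**Step 4.** Let $\mathcal T\subset\hat S$ be a smallest set with $\sum_{j\notin\mathcal T}\tilde\beta_j^2\le\rho^2$. In the pilot cohort, let $\tilde h_b$ be the number of events in $I_b$ divided by $\varepsilon$ times the person-time in $I_b$. Let $\bar Z_b$ be the pilot mean of $Z$ weighted by person-time in $I_b$, and obtain $\bar Z_{b\mathcal T}$ from one pool. For a constant $r_0>0$, define

$$\tilde r(t,z)=\tilde h_b+\tilde\beta_{\mathcal T}^T(z_{\mathcal T}-\bar Z_{b\mathcal T})\quad(t\in I_b),\qquad w(t,z)=1/\max\{\tilde r(t,z),r_0\}. \tag{6}$$

**Step 5.** In the main cohort, assay $\mathcal T$ individually on every case and $\hat S$ individually on the first $m$ subjects. Also assay $\hat S$ in two pools of the main cohort, with weights $X_i$ and $\Delta_iw(X_i,Z_i)$.

**Step 6.** Let $x(t,z)=\{J^{1/2}I(t\in I_1),\dots,J^{1/2}I(t\in I_J),z_{\hat S}^T\}^T$. Write $\mathbb P_{n_1}$ and $\mathbb P_m$ for averages over the main cohort and over its first $m$ subjects. Solve

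$$\varepsilon^{-1}\mathbb P_{n_1}\!\int_0^1wx\,dN-\mathbb P_{n_1}\!\int_0^1Yx\,dt+\mathbb P_m\!\int_0^1Yx(1-wx^T\theta)\,dt=0. \tag{7}$$

Let $\hat\beta_{\hat S}$ consist of the last $|\hat S|$ coordinates of the solution $\hat\theta$, and set the other coordinates of $\hat\beta$ to zero.

Equation (7) is linear, with matrix $\hat H=\mathbb P_m\int_0^1 Ywx^{\otimes2}dt$. Let $\hat\Sigma$ be the lower right $|\hat S|\times|\hat S|$ block of $\hat H^{-1}$. If a required inverse does not exist, or Step 2 is reached $n$ times, the procedure returns zero.

The pooled total in (7) plays the role of a calibration total (Breslow et al., 2009). Under (1) the factor $1-wx^T\theta$ nearly vanishes at the true parameter, so a subcohort of size $o(D)$ can have a negligible sampling error.

### 3.3 Asymptotic properties

The regularity conditions and proofs are in the Appendix. Condition (A) bounds the hazard and the censoring, (B) concerns the tails and covariance of $Z$, and (C) requires $k^2=o(\nu)$ and $\log(2d)=o(\nu\beta_{\min}^2)$. The tuning parameters satisfy

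$$\rho\to0,\qquad k+J=o(\rho\nu^{1/2}),\qquad \log(2d)=o(m\lambda^2),\qquad \lambda=o(\beta_{\min}). \tag{8}$$

Under (C), such a $\lambda$ exists whenever $\rho\to0$ slowly enough. Define the effective model size

$$k(\eta)=\min\Big\{|\mathcal U|:\ \mathcal U\subset S,\ \sum_{j\notin\mathcal U}\beta_{0j}^2\le\eta^2\Big\}\le k.$$

**Theorem 1.** *Assume Conditions (A) to (C) and (8). Fix $r_0\in(0,1/K]$, where $K$ is the constant in the conditions, and let $R$ be a sufficiently large constant depending only on $K$. Then:*

*(i) $\mathrm{pr}(\hat S=S)\to1$.*

*(ii) $\hat\beta$ is full-cohort efficient, and for any deterministic unit vectors $u\in\mathbb R^k$,*
$$\nu^{1/2}(u^T\hat\Sigma u)^{-1/2}u^T(\hat\beta_S-\beta_{0S})\to N(0,1)\quad\text{in distribution.}$$

*(iii) With probability tending to one, the total number of assays is at most*
$$k(\rho/2)\,D+O(\rho kD+d\log D).$$

The next theorem shows that no design improves on the leading term. Condition (D) asks for a smooth, compactly supported covariate density and for censoring independent of $Z$ within strata.

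**Theorem 2.** *Assume Conditions (A), (B) and (D), and $\nu\to\infty$. Consider any design, even one constructed with knowledge of the true distribution. If it admits a full-cohort efficient estimator, then*

$$\sum_{j\in S}\beta_{0j}^2(1-a_j/D)_+\to0\quad\text{in probability.} \tag{9}$$

*Consequently there is a deterministic sequence $\eta\to0$ such that $\sum_ja_j\ge(1-\eta)k(\eta)D$ with probability tending to one.*

**Corollary 1.** *Assume Conditions (A) to (D).*

*(i) Given any design that admits a full-cohort efficient estimator, $\rho$ and $\lambda$ can be chosen to satisfy (8) so that Steps 1 to 6 use at most $\sum_ja_j+o_p(kD)+O_p(d\log D)$ assays.*

*(ii) If $\liminf k\beta_{\min}^2>0$ and $d\log\nu=o(k\nu)$, then $\{1+o_p(1)\}kD$ assays are necessary and sufficient for consistent selection with full-cohort efficiency.*

The restriction on $d$ in (ii) holds whenever $d^2/\nu\to0$. In the setting of (ii), not knowing the true model costs nothing to first order, either in precision or in assays.

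The saving on the noncases is a consequence of additivity, as a comparison with the Cox model shows.

**Theorem 3.** *Replace (1) by the hazard $h_0(t)\exp(\beta_0^TZ)$, where $h_0$ is bounded away from zero and infinity and the distribution does not depend on $n$. Assume (D) and the censoring requirements in (A). Suppose that $\beta_0^TZ$ ranges over an interval of length less than 2. If an estimator satisfies (3) with $\nu=n$ and with the efficient score and information of the Cox model, then $a_j\ge\{1-o_p(1)\}n$ for every $j\in S$.*

Finally, a term of order $d$ is unavoidable, and individual assays alone can be far more costly.

**Proposition 1.** *Let $Z$ be uniform on $\{-1,1\}^d$, with one stratum and $C_i=1$. Let $r(t,z)=1+bz_j$, where $0<b\le1/2$ and $j$ is unknown. For a design with at most $a$ assays, the probability of identifying $j$, averaged over $j$, is at most $(a+1)/d$. If all assays are individual, it is also at most $1/d+b(a/d)^{1/2}$.*

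For example, take $d\asymp\nu$ and $b=\nu^{-1/2}\log\nu$. Every adaptive design without pooling then needs at least of order $\nu^2/\log^2\nu$ assays, whereas Theorem 1 uses $O(\nu\log\nu)$.

## 4 Considerations in Practical Implementation

### 4.1 Choice of tuning parameters

The parameter $\lambda$ must lie between the noise level of the pilot cohort and the smallest effect, much as a SCAD tuning parameter does. The fraction $\rho$ governs the cost of the pilot and how much of $\tilde\beta$ may be left out of the weights. The floor $r_0$ requires a lower bound on $r$. Our theory treats these choices as deterministic, and the value of $R$ used in the proof is conservative.

### 4.2 Laboratory requirements

Suppose that a study of the size of ARIC examined 100 analytes, five of which were relevant. Its case-cohort sample would require 156,800 assays, while $kD=3{,}190$. This compares leading terms only. The remainder in Theorem 1 need not be small at this sample size, and we have not studied finite-sample performance.

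Model (2) applies to quantities that mix linearly, such as concentrations, and excludes their logarithms or categories. Theorem 1 assumes exact measurement. With noisy assays the pools would have to be measured in replicate, and that cost is not counted here. The lower bounds remain valid under independent assay noise, because a randomized design can add such noise itself.

Some platforms return all $d$ analytes in a single run. Our procedure then needs at most $D+3m+J+O_p(\log\nu)$ runs, and (9) applies with all $a_j$ equal to the number of runs. Hence, under (A) to (D) and $\liminf\|\beta_0\|>0$, the minimal number of runs is $\{1+o_p(1)\}D$.

## 5 Discussion

Under the additive hazards model and our conditions, the leading cost of full-cohort efficiency is the number of cases times the effective model size. The likelihood (4) is linear in the covariates of a noncase and strictly concave in the risk index of a case. Pooling recovers the linear part exactly. Theorem 2 shows that even adaptive pooling cannot save a fixed fraction of the assays on the nonlinear part.

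Several questions remain. When $d$ is large enough to dominate the cost, Theorem 1 and Proposition 1 differ by a factor $\log D$. We have not determined the smallest attainable variance for budgets below the threshold. Data-driven tuning, assay error and time-dependent covariates also deserve study.

## Appendix: Regularity Conditions and Proofs

### A.1 Regularity conditions

The constant $K\ge1$ does not depend on $n$.

**(A)** Almost surely, $K^{-1}\le r(t,Z)\le K$ for all $t\in[0,1]$. The function $h_0$ is $K$-Lipschitz. Also $C_i>0$ and $\mathrm{pr}(C_i\ge1\mid Z_i)\ge K^{-1}$.

**(B)** For every unit vector $u$, $\mathrm{Var}(u^TZ)\ge K^{-1}$ and $E\exp[\{u^T(Z-EZ)\}^2/K]\le2$.

**(C)** $k^2=o(\nu)$ and $\log(2d)=o(\nu\beta_{\min}^2)$.

**(D)** There are finitely many strata. Given $\sigma_i$, the censoring time is independent of $Z_i$, and $Z_i$ has a density $f_{\sigma_i}$ whose fourth root is a compactly supported $C^3$ function on $\mathbb R^d$. Moreover,
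$$E\sum_{j\in S}\Big\{\sum_{j'\in S}|\beta_{0j'}|\,|\partial_j\partial_{j'}\log f_\sigma(Z)|\Big\}^2\le K.$$

For a fixed distribution the last expectation is automatically finite, because $f(\partial_j\partial_{j'}\log f)^2$ is a polynomial in $f^{1/4}$ and its derivatives.

The conditions also allow $k\to\infty$ with $k\beta_{\min}^2$ constant. For example, take $h_0=1$, $\beta_{0j}=bk^{-1/2}$ on $S$ with $b$ a small constant, and $f(z)\propto\chi^4(\beta_0^Tz)\prod_jf_1(z_j)$. Here $f_1$ is a centred density with a smooth compactly supported fourth root. The smooth function $\chi$ takes values in $[0,1]$, equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$.

We write $\lesssim$ for an inequality up to a constant depending only on $K$, $R$ and $r_0$. Translating $Z$ changes neither $\hat\beta$, $\hat\Sigma$ nor $\psi_i$, so we take $EZ=0$. Conditions (A) and (B) give
$$\|\beta_0\|\lesssim1,\qquad \mathrm{pr}\{Y(1)=1\mid Z\}\ge e^{-K}/K,\qquad \mathrm{pr}(\Delta=1\mid Z,\sigma)\le K\varepsilon.$$
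It follows that the eigenvalues of $\mathcal I$ are bounded away from zero and infinity, and that $D\asymp\nu$ with probability tending to one.

### A.2 Lemmas for the selection procedure

Let $\beta^\circ$ minimize $\tilde L$ over vectors supported on $S$. The first lemma is deterministic.

**Lemma 1.** *Let $0<\mu\le1\le\Lambda$, $\kappa=\mu^2/(32\Lambda^2)$, $R\ge4/\kappa$ and $K_1=\lceil8\Lambda\kappa^{-1}(4\Lambda/\mu^2+8R/\mu)\rceil$. Suppose that $\mu\|v\|^2\le v^T\tilde Av\le\Lambda\|v\|^2$ whenever $v$ has at most $(2K_1+2)k$ nonzero entries, and that*
$$\|\nabla\tilde L(\beta^\circ)\|_\infty\le\mu\lambda/4,\qquad \min_{j\in S}|\beta_j^\circ|>4R\lambda/\mu.$$
*Then Steps 1 to 3 return $S$ and $\beta^\circ$. They make at most $K_1k$ additions in $O\{\log(2k\tau_0/\lambda)\}$ rounds, with a constant depending only on $\mu$, $\Lambda$ and $R$.*

**Proof.** Consider the start of a round with $|W\cup S|\le(2K_1+2)k$. Then $g_W=0$, and $|\beta_j|>\lambda$ on $W$. Put $\delta=\beta-\beta^\circ$ and
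$$\Phi=\tilde L(\beta)-\tilde L(\beta^\circ)+\tfrac12\Lambda\lambda^2(|W|-k).$$
Since $\nabla\tilde L(\beta^\circ)$ vanishes on $S$,
$$|\delta^T\nabla\tilde L(\beta^\circ)|\le\tfrac14\mu\lambda\|\delta_{W\setminus S}\|_1\le\tfrac14\mu\|\delta\|^2.$$
Also $\lambda^2|W\setminus S|\le\|\delta\|^2$ and $\lambda^2|S\setminus W|\le\mu^2\|\delta\|^2/(16R^2)$. Expanding $\tilde L$ about $\beta^\circ$ gives
$$\tfrac18\mu\|\delta\|^2\le\Phi\le2\Lambda\|\delta\|^2,\qquad \delta^Tg\ge\tfrac34\mu\|\delta\|^2. \tag{A1}$$

Define $\phi(\tau)=\tau\sum_{j\in S}|\beta_j^\circ|I(|\beta_j^\circ|\le4\tau/\mu)$. If $|\beta_j^\circ|>4\tau/\mu$, then $\tau|\beta_j^\circ|\le\mu|\beta_j^\circ|^2/4$. Therefore, in round $\ell$,
$$\delta^Tg=-\sum_{j\in S\setminus W}\beta_j^\circ g_j\le\|\delta\|\|g_{\mathcal A}\|+\tfrac14\mu\|\delta\|^2+\phi(\tau_\ell).$$
Using (A1) and $\|\delta\|\|g_{\mathcal A}\|\le\mu\|\delta\|^2/4+\|g_{\mathcal A}\|^2/\mu$, we obtain
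$$\|g_{\mathcal A}\|^2\ge\tfrac14\mu^2\|\delta\|^2-\mu\phi(\tau_\ell). \tag{A2}$$

Let $\pi_\ell=\Phi_\ell/\tau_\ell^2$, where $\Phi_\ell$ is the value of $\Phi$ at the start of round $\ell$. Suppose that at this point
$$|W|\le K_1k,\qquad 4\Lambda\pi_\ell\le K_1k. \tag{A3}$$
Imagine running Step 3 with any $\mathcal A'\subset\mathcal A$ of size at most $K_1k+1$. Comparison with $\beta-g_{\mathcal A'}/\Lambda$ shows that the refit lowers $\tilde L$ by at least $\|g_{\mathcal A'}\|^2/(2\Lambda)$. The last term of $\Phi$ rises by at most $\Lambda\|g_{\mathcal A'}\|^2/(2R^2)\le\|g_{\mathcal A'}\|^2/(4\Lambda)$. Each deletion raises $\tilde L$ by at most $\Lambda\lambda^2/2$, and so does not raise $\Phi$.

Thus $\Phi$ falls by at least $\|g_{\mathcal A'}\|^2/(4\Lambda)$, and it remains nonnegative by (A1). It follows that $|\mathcal A'|\le4\Lambda\pi_\ell\le K_1k$. Hence $\mathcal A$ has no subset of size $K_1k+1$, and we may take $\mathcal A'=\mathcal A$. By (A1) and (A2), $\Phi_{\ell+1}\le(1-\kappa)\Phi_\ell+\phi(\tau_\ell)$. Since $\tau_{\ell+1}^2\ge(1-\kappa/2)\tau_\ell^2$, we have shown that (A3) implies
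$$|\mathcal A|\le4\Lambda\pi_\ell,\qquad \pi_{\ell+1}\le(1-\kappa/2)\pi_\ell+2\phi(\tau_\ell)/\tau_\ell^2. \tag{A4}$$

Now $\phi(R\lambda)=0$, and the thresholds above $R\lambda$ form a geometric sequence. Therefore
$$\sum_\ell\frac{\phi(\tau_\ell)}{\tau_\ell^2}=\sum_{j\in S}\ \sum_{\ell:\,\tau_\ell\ge\mu|\beta_j^\circ|/4}\frac{|\beta_j^\circ|}{\tau_\ell}\le\frac{4Rk}\mu.$$
In round zero, (A1) gives $3\mu\|\beta^\circ\|/4\le k^{1/2}\tau_0$, and so $\pi_0\le4\Lambda k/\mu^2$. If (A4) holds in all rounds before $\ell$, summing it yields
$$4\Lambda\sum_{s\le\ell}\pi_s\le8\Lambda\kappa^{-1}(\pi_0+8Rk/\mu)\le K_1k,$$
which implies (A3) in round $\ell$. By induction (A4) always holds, and there are at most $K_1k$ additions in total.

After $\lceil R\log\{\tau_0/(R\lambda)\}\rceil$ rounds the threshold equals $R\lambda$. From then on $\pi_\ell$ contracts by the factor $1-\kappa/2$, so $\mathcal A$ is empty within $O\{\log(2k)\}$ further rounds. At termination (A2) gives $\delta=0$, and hence $W=S$. ∎

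**Lemma 2.** *Under (A) to (C) and (8), there are $\mu$ and $\Lambda$, depending only on $K$, such that for every fixed $R\ge4/\kappa$ the hypotheses of Lemma 1 hold with probability tending to one. Moreover $\|\beta^\circ-\beta_0\|^2=O_p(k/m)$, and $\tau_0\lesssim1$ with probability tending to one.*

**Proof.** The eigenvalues of $A=E\tilde A$ are bounded away from zero and infinity by (A) and (B). The compensator of $y_i$ is $\varepsilon\check X_iV_i^T\beta_0$, so $E\tilde b=A\beta_0$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $E|\xi|^q\le q!\,v_1v_2^{q-2}/2$ for all integers $q\ge2$, then the mean of $s$ independent copies of $\xi$ is within $(2v_1t/s)^{1/2}+v_2t/s$ of $E\xi$ with probability at least $1-2e^{-t}$.

For unit vectors $u$ and $v$, this applies to $\check X(u^TV)(v^TV)$ with $v_1,v_2\lesssim1$. It applies to $yu^TV/\varepsilon$ with $v_1,v_2\lesssim1/\varepsilon$, because $|y|\le1$ and $\mathrm{pr}(y\ne0\mid V)\le2K\varepsilon$. Thus for $0<t\le m$, with probability at least $1-4e^{-t}$,
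$$|u^T(\tilde A-A)v|+|u^T(\tilde b-A\beta_0)|\lesssim(t/m)^{1/2}. \tag{A5}$$

Since $k\beta_{\min}^2\lesssim1$, (8) gives $k\log(2d)=o(m)$. It also gives $k^2=o(m)$. For $s=O(k)$, take a $1/4$-net of the unit sphere on each support of size $\min(s,d)$, with at most $(9d)^s$ points in total. A union bound in (A5) shows that $v^T(\tilde A-A)v=o_p(1)$ uniformly over $s$-sparse unit vectors. This proves the eigenvalue hypothesis. A union bound over coordinates gives the assertion about $\tau_0$.

Let $\zeta=\tilde b-\tilde A\beta_0$ and $\delta=\beta^\circ-\beta_0$. Then $\tilde A_{SS}\delta_S=\zeta_S$ and $E\|\zeta_S\|^2\lesssim k/m$. Hence $\|\delta\|^2=O_p(k/m)$ and $\|\delta\|_1=o_p(1)$. With $\zeta'=\zeta-(\tilde A-A)\delta$,
$$\delta_S=A_{SS}^{-1}\zeta_S',\qquad \nabla\tilde L(\beta^\circ)=A\delta-\zeta'.$$
Each coordinate of these two vectors equals $u^T\zeta'$ for one of at most $2d$ deterministic vectors $u$ of bounded norm. Furthermore,
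$$|u^T\zeta'|\le|u^T\zeta|+\|(\tilde A-A)u\|_\infty\|\delta\|_1.$$
By (A5), the maximum over these $u$ is $O_p[\{\log(2d)/m\}^{1/2}]=o_p(\lambda)$. Since $\lambda=o(\beta_{\min})$, the remaining hypotheses follow. ∎

### A.3 Proof of Theorem 1

Part (i) follows from Lemmas 1 and 2. We work on the event that $\hat S=S$ and $\tilde\beta=\beta^\circ$.

*The number of assays.* By (8), $\rho\nu^{1/10}\to\infty$ and $k/m=o(\nu^{-1/2})=o(\rho^2)$. Thus $\|\tilde\beta-\beta_0\|\le\rho/2$ with probability tending to one, and then $|\mathcal T|\le k(\rho/2)$. Eventually $\lambda\ge\nu^{-1/2}$, so selection takes $O(\log\nu)$ rounds and at most $2K_1km+O(d\log\nu)$ assays. Steps 4 and 5 take at most $|\mathcal T|D+k(J+m+2)$ assays. This proves (iii).

*The weights.* With probability tending to one, a fixed positive fraction of the pilot cohort is at risk at time 1. On this event the pilot person-time $P_b$ in $I_b$ satisfies $P_b\gtrsim n'/J$ for all $b$. Decomposing $N_i$ into its compensator and $M_i$ gives, for $t\in I_b$,
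$$\tilde h_b=h_0(t)+O(J^{-1})+\beta_0^T\bar Z_b+\xi_b,\qquad \xi_b=\frac1{\varepsilon P_b}\sum_{i\le2n'}\int_{I_b}dM_i.$$
The martingale isometry yields $\sum_b\xi_b^2=O_p(J^2/m)=o_p(\rho)$. The pilot average of $Z_{iS}^{\otimes2}$ differs from its mean by $O_p(k/\sqrt{n'})=o_p(1)$ in Frobenius norm. By Jensen's inequality and the bound on $P_b$, it follows that $\max_b\|\bar Z_{bS}\|=O_p(1)$.

Extend $\tilde\beta_{\mathcal T}$ by zeros and let $\delta$ be its difference from $\beta_0$. Then $\delta$ is supported on $S$ and $\|\delta\|=O_p(\rho)$. From (6),
$$\tilde r(t,z)-r(t,z)=\alpha(t)+\delta^Tz,\qquad \sup_t|\alpha(t)|+\|\delta\|=o_p(\rho^{1/2}).$$
Choose a deterministic $\omega=o(\rho^{1/2})$ that bounds the last sum with probability tending to one. From now on we condition on a pilot cohort for which this bound holds. The main cohort is independent of the pilot.

The function $w$ is at most $1/r_0$ and is constant in $t$ on each $I_b$. Since $r\ge r_0$, we have $|\max(\tilde r,r_0)-r|\le|\tilde r-r|$. Write $\|\cdot\|_4$ for the $L^4$ norm in $Z$ at fixed $t$, and put $p=J+k$. Condition (B) gives, for every $v\in\mathbb R^p$,
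$$\sup_t\big(\|w-1/r\|_4+\|1-wr\|_4\big)\lesssim\omega,\quad \int_0^1\|x^Tv\|_4^2dt\lesssim\|v\|^2,\quad \sup_tE\|x\|^4\lesssim p^2. \tag{A6}$$

*The matrix.* Put $H=E\int Yx^{\otimes2}r^{-1}dt$ and $H_w=E\hat H$. Because $E\int x^{\otimes2}dt$ is block diagonal, with the identity and $\mathrm{Var}(Z_S)$ as blocks, the eigenvalues of $H$ are bounded away from zero and infinity. By (A6) and the Cauchy–Schwarz inequality,
$$\|H_w-H\|\lesssim\omega,\quad E\|\hat H-H_w\|_F^2\lesssim p^2/m\to0,\quad E\|(\hat H-H_w)v\|^2\lesssim\|v\|^2p/m. \tag{A7}$$
In particular $\|\hat H^{-1}-H^{-1}\|=o_p(1)$.

*The expansion.* Let $h_0^*$ equal the average of $h_0$ on each $I_b$, and define $\theta^*$ by $x^T\theta^*=h_0^*(t)+\beta_0^Tz$. Equation (7) gives $\hat H(\hat\theta-\theta^*)=U_1+U_2+U_3$, where
$$U_1=\varepsilon^{-1}\mathbb P_{n_1}\!\int wx\,dM,\quad U_2=(\mathbb P_m-\mathbb P_{n_1})\!\int Yx(1-wr)dt,\quad U_3=\mathbb P_m\!\int Ywx(h_0-h_0^*)dt.$$
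For $v$ of bounded norm, the martingale isometry and (A6) give
$$E\|U_1\|^2\lesssim p/\nu,\qquad E\|U_2\|^2\lesssim p\omega^2/m=o(p/\nu),\qquad E(v^TU_2)^2\lesssim\omega^2/m=o(1/\nu).$$
In $U_3$, an interval throughout which the subject is at risk contributes zero, since $wx$ is constant there. The interval containing $X$ contributes $w(X,Z)x(X,Z)$ times a number of size at most $K/J^2$. Hence
$$\|U_3\|=O_p(p^{1/2}J^{-2}),\qquad v^TU_3=O_p(J^{-3/2})=o_p(\nu^{-1/2}).$$
Together these bounds give $\|\hat\theta-\theta^*\|^2=O_p(p/\nu)$.

For bounded $u\in\mathbb R^k$, let $\bar u=(0^T,u^T)^T\in\mathbb R^p$ and $v=H_w^{-1}\bar u$. Then
$$u^T(\hat\beta_S-\beta_{0S})=v^T(U_1+U_2+U_3)-v^T(\hat H-H_w)(\hat\theta-\theta^*)=v^TU_1+o_p(\nu^{-1/2}), \tag{A8}$$
because the subtracted term is $O_p\{p(m\nu)^{-1/2}\}$ by (A7).

*The influence function.* Equip functions of $(t,z)$ with the inner product $\langle\varphi_1,\varphi_2\rangle=E\int Y\varphi_1\varphi_2r^{-1}dt$ and its norm $\|\cdot\|_*$. Let $\varphi=u^T\mathcal I^{-1}\{z_S-e(t)\}$. The definitions of $e$ and $\mathcal I$ give $\langle x,\varphi\rangle=\bar u$. Thus $x^TH^{-1}\bar u$ is the projection of $\varphi$ onto the span of the coordinates of $x$.

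The paths of $Y/r$ are uniformly bounded in size and total variation, and $E(Y/r)$ is bounded below. Therefore $u^T\mathcal I^{-1}e(t)$ is bounded in size and total variation. It can thus be approximated within $O(J^{-1/2})$ in $L^2[0,1]$ by a function constant on each $I_b$. Using also $\|v-H^{-1}\bar u\|\lesssim\omega$, we find
$$\|x^TH^{-1}\bar u-\varphi\|_*\to0,\qquad \|x^Tv-\varphi\|_*\to0.$$
By (A6) and the martingale isometry,
$$\nu E\Big(v^TU_1-\varepsilon^{-1}\mathbb P_{n_1}\!\int\frac\varphi r\,dM\Big)^2\lesssim E\int Y\Big(wx^Tv-\frac\varphi r\Big)^2dt\to0.$$
Here $\int\varphi r^{-1}dM_i=u^T\mathcal I^{-1}\psi_i$. Replacing $\mathbb P_{n_1}$ by the average over all $n$ subjects changes $\varepsilon^{-1}\mathbb P_{n_1}u^T\mathcal I^{-1}\psi$ by a centred term with unconditional variance $O(\rho/\nu)$. With (A8), this proves (3).

The variable $u^T\mathcal I^{-1}\psi_i$ has variance $\varepsilon u^T\mathcal I^{-1}u$ and fourth moment $O(\varepsilon)$, so Lyapunov's condition holds. Finally,
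$$u^T\hat\Sigma u=\|x^TH^{-1}\bar u\|_*^2+o_p(1)=\|\varphi\|_*^2+o_p(1)=u^T\mathcal I^{-1}u+o_p(1).$$
This proves (ii). ∎

### A.4 An inequality for adaptive pooling

Let $E_*$ denote expectation given everything that a design observes, including its randomization. The next lemma constructs a variable that is orthogonal to the observed data but correlated with nonlinear sums over subjects. It is a second-order score in the sense of Bhattacharyya (1946). The fourth-moment step is the integration by parts familiar from Lions & Villani (1995).

**Lemma 3.** *Suppose that, given the phase-one data, the $Z_i$ are independent with densities $p_i$ whose fourth roots are compactly supported $C^3$ functions. Let $\mathcal C$ be a set of subjects determined by the phase-one data. Put*
$$\Gamma_i=-\nabla^2\log p_i(Z_i),\qquad \gamma_{ij}=\sum_{j'\in S}|\Gamma_{i,jj'}||\beta_{0j'}|,\qquad \Upsilon=\sum_{i\in\mathcal C}\sum_{j\in S}\gamma_{ij}^2.$$
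*Let $F=\sum_i\varphi_i(\beta_0^TZ_i)$, where $\varphi_i$ is determined by the phase-one data and is $C^2$ near the conditional support of $\beta_0^TZ_i$. For every design there are a variable $\Xi$ and a symmetric $\mathcal C\times\mathcal C$ matrix $Q$ such that*
$$\operatorname{tr}Q\ge\sum_{j\in S}\beta_{0j}^2(|\mathcal C|-a_j)_+,\qquad E_*\Xi=0,\qquad E_*\Xi^2\le4\|\beta_0\|^2E_*\Upsilon,$$
$$E_*(\Xi F)=E_*\sum_{i,l\in\mathcal C}\varphi_i''(\beta_0^TZ_i)Q_{il}^2.$$

**Proof.** *The conditional law.* Let $\mathcal E\subset\mathbb R^{n\times d}$ be the affine space of covariate matrices that agree with all the assay results. We claim that the conditional law of $(Z_{ij})$ has a density $P\propto\prod_ip_i$ with respect to Lebesgue measure on $\mathcal E$.

This is true before the first assay. Given the past, the next assay is a fixed linear functional. If it is constant on the current affine space, nothing changes. Otherwise Fubini's theorem in orthonormal coordinates shows that conditioning on its value restricts the density to a hyperplane. The decision to stop depends only on what has been observed, so the claim follows by induction.

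*Directions invisible to the design.* For $j\in S$, let $Q_j$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto the vectors orthogonal to every weight vector $(c_i)_{i\in\mathcal C}$ used for analyte $j$. Its rank is at least $(|\mathcal C|-a_j)_+$, so $Q=\sum_j\beta_{0j}^2Q_j$ has the required trace.

For $l\in\mathcal C$, let $q_l$ be the $n\times d$ matrix with entries $\beta_{0j}(Q_j)_{il}$ for $(i,j)\in\mathcal C\times S$ and zeros elsewhere. These matrices are fixed under $E_*$ and are parallel to $\mathcal E$. Write $\partial_l$ for differentiation along $q_l$, and note that $\partial_l(\beta_0^TZ_i)=Q_{il}$ for $i\in\mathcal C$. Define
$$u_l=-\partial_l\log P,\qquad \Omega_{ll'}=\partial_lu_{l'},\qquad \Xi=\sum_l(u_l^2-\Omega_{ll}).$$

*Integration by parts.* Put $G=P^{1/4}$. We have
$$E_*(u_l\chi)=E_*(\partial_l\chi) \tag{A9}$$
whenever $G^3\chi$ extends to a $C^1$ function near the support of $G$. Indeed, $P\chi=G\cdot G^3\chi$ is then $C^1$ with compact support, so its derivative integrates to zero. That derivative vanishes on $\{G=0\}$, because $G\ge0$ forces $\nabla G=0$ there. Since $Gu_l$ and $G^2\Omega_{ll'}$ are $C^1$, every choice of $\chi$ below is admissible.

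Taking $\chi=u_l$ gives $E_*\Xi=0$. Taking $\chi=u_lF$ and then $\chi=\partial_lF$ gives $E_*(\Xi F)=\sum_lE_*\partial_l^2F$, which is the last identity of the lemma. Taking $\chi=u_l\Xi$ gives
$$E_*\Xi^2=\sum_lE_*(u_l\partial_l\Xi)=2E_*(u^T\Omega u)-\sum_{l,l'}E_*(u_l\partial_l\Omega_{l'l'}).$$
Now $\partial_l\Omega_{l'l'}=\partial_{l'}\Omega_{ll'}$. By (A9) with $\chi=u_l\Omega_{ll'}$, we have $E_*(u_l\partial_{l'}\Omega_{ll'})=E_*(u_lu_{l'}\Omega_{ll'}-\Omega_{ll'}^2)$. Hence
$$E_*\Xi^2=E_*(u^T\Omega u)+E_*\|\Omega\|_F^2. \tag{A10}$$

*Bounding (A10).* Let $B$ have rows indexed by $(i,j)\in\mathcal C\times S$ and columns $q_l$. Let $\Gamma$ be block diagonal with blocks $(\Gamma_i)_{SS}$. Then $\Omega=B^T\Gamma B$ and $B^TB=Q$, so $\|B\|\le\|\beta_0\|$. Row $(i,j)$ of $B$ has norm at most $|\beta_{0j}|$, so row $(i,j)$ of $\Gamma B$ has norm at most $\gamma_{ij}$. Therefore
$$\|\Omega\|_F^2\le\|\beta_0\|^2\Upsilon. \tag{A11}$$

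Put $s_{ij}=(Q_ju)_i$, so that $(Bu)_{ij}=\beta_{0j}s_{ij}$. Using $2|s_{ij}s_{ij'}|\le s_{ij}^2+s_{ij'}^2$, we get
$$|u^T\Omega u|\le\sum_{i,j}\gamma_{ij}|\beta_{0j}|s_{ij}^2\le\Upsilon^{1/2}\Big(\sum_{i,j}\beta_{0j}^2s_{ij}^4\Big)^{1/2}.$$
Apply (A9) with $\chi=s_{ij}^3$, multiply by $(Q_j)_{il}$ and sum over $l$. This gives
$$E_*s_{ij}^4=3E_*\{s_{ij}^2(Q_j\Omega Q_j)_{ii}\}.$$
The left side is finite because $Gs_{ij}$ is bounded. The Cauchy–Schwarz inequality therefore yields $E_*s_{ij}^4\le9E_*\{(Q_j\Omega Q_j)_{ii}\}^2$. Summing and using (A11),
$$E_*\sum_{i,j}\beta_{0j}^2s_{ij}^4\le9\|\beta_0\|^2E_*\|\Omega\|_F^2\le9\|\beta_0\|^4E_*\Upsilon.$$
Thus $E_*|u^T\Omega u|\le3\|\beta_0\|^2E_*\Upsilon$, and (A10) and (A11) complete the proof. ∎

### A.5 Proofs of the remaining results

**Proof of Theorem 2.** By (D), the conditional densities given the phase-one data are
$$p_i(z)\propto f_{\sigma_i}(z)\,r(X_i,z)^{\Delta_i}\exp(-\varepsilon X_i\beta_0^Tz).$$
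They satisfy the hypothesis of Lemma 3, because $r\ge1/K$ on the support of $f_{\sigma_i}$. Let $\mathcal C$ be the set of cases. For a case,
$$\Gamma_i=-\nabla^2\log f_{\sigma_i}(Z_i)+\beta_0^{\otimes2}/r(X_i,Z_i)^2.$$
Condition (D) and $\mathrm{pr}(\Delta=1\mid Z,\sigma)\le K\varepsilon$ give $E\Upsilon\lesssim\nu$. Hence $E\Xi^2\lesssim\nu$.

Take $F=\nu^{-1/2}\sum_i\beta_{0S}^T\psi_i$. The function $\bar r(t)=h_0(t)+\beta_{0S}^Te(t)$ is a weighted mean of $r(t,Z)$, so it lies in $[1/K,K]$. We have
$$\beta_{0S}^T\psi_i=\Delta_i\Big\{1-\frac{\bar r(X_i)}{r(X_i,Z_i)}\Big\}-\varepsilon\int_0^{X_i}\{r(t,Z_i)-\bar r(t)\}dt.$$
These variables are centred and bounded by a constant times $\Delta_i+\varepsilon$, so $EF^4\lesssim1$. For a case, the second derivative with respect to $\beta_0^TZ_i$ is $-2\bar r/r^3\le-2K^{-4}$. Lemma 3 gives
$$|E(\Xi F)|\ge2K^{-4}\nu^{-1/2}E\|Q\|_F^2. \tag{A12}$$

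By (3) with $u=\mathcal I\beta_{0S}$, some function $\hat F$ of the observed data satisfies $\hat F-F=o_p(1)$. Let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$. Since $E_*\Xi=0$, for each fixed $b$,
$$|E(\Xi F)|=|E\{\Xi(F-[\hat F]_b)\}|\lesssim\nu^{1/2}\big(\|F-[F]_b\|_{L^2}+\|[F]_b-[\hat F]_b\|_{L^2}\big)\lesssim\nu^{1/2}\{b^{-1}+o(1)\}.$$
As $b$ is arbitrary, (A12) implies $E\|Q\|_F^2=o(\nu)$. Therefore
$$\sum_{j\in S}\beta_{0j}^2(1-a_j/D)_+\le D^{-1}\operatorname{tr}Q\le D^{-1/2}\|Q\|_F=o_p(1),$$
which is (9).

Choose $\eta\to0$ so that the sum in (9) is at most $\eta^3$ with probability tending to one. On that event, the set $\mathcal U=\{j\in S:a_j\ge(1-\eta)D\}$ satisfies $\sum_{j\notin\mathcal U}\beta_{0j}^2\le\eta^2$. Hence $|\mathcal U|\ge k(\eta)$, which gives the last assertion. ∎

**Proof of Corollary 1.** Take $\eta$ from Theorem 2, and choose $\rho\ge2\eta$ and $\lambda$ satisfying (8). With probability tending to one,
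$$k(\rho/2)D\le k(\eta)D\le\sum_ja_j+\eta kD,$$
and Theorem 1 gives (i). For (ii), note that $k(\eta)\ge k-\eta^2/\beta_{\min}^2=\{1-o(1)\}k$ for every $\eta\to0$, and apply both theorems. ∎

**Proof of Theorem 3.** The efficient score of the Cox model is $\psi_i=\int\{Z_{iS}-e(t)\}dM_i$, where $M_i$ is now the martingale of that model and $e(t)=E\{Y(t)Z_Se^{\beta_0^TZ}\}/E\{Y(t)e^{\beta_0^TZ}\}$ (Begun et al., 1983). The second derivative of $\beta_{0S}^T\psi_i$ with respect to $y=\beta_0^TZ_i$ is
$$-\int_0^{X_i}\{2+y-\beta_{0S}^Te(t)\}e^yh_0(t)dt.$$
By the range assumption, this is at most $-cX_i$ for a constant $c>0$.

The conditional density is
$$p_i(z)\propto f_{\sigma_i}(z)\exp\Big\{\Delta_i\beta_0^Tz-e^{\beta_0^Tz}\int_0^{X_i}h_0(t)dt\Big\}.$$
For fixed $t_0>0$, Lemma 3 applies with $\mathcal C=\{i:X_i\ge t_0\}$, and $E\Upsilon=O(n)$. The scores are bounded and centred, so $F=n^{-1/2}\sum_i\beta_{0S}^T\psi_i$ has a bounded fourth moment. The argument for Theorem 2 gives $E\|Q\|_F^2=o(n)$, and hence $(|\mathcal C|-a_j)_+=o_p(n)$ for each $j\in S$. Finally, $|\mathcal C|/n\to\mathrm{pr}(X\ge t_0)$, which tends to one as $t_0\downarrow0$. ∎

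**Proof of Proposition 1.** We use the change-of-measure argument familiar from bandit problems and from Cesa-Bianchi et al. (2011). Let $P_j$ be the law of the observed data when analyte $j$ is relevant. The phase-one data have the same law for every $j$. Let $P_0$ retain that law and make all $Z_{ij}$ uniform signs, independent of each other and of the phase-one data.

The experiments under $P_j$ and $P_0$ coincide until analyte $j$ is assayed. Hence $P_j(\hat\jmath=j)\le P_0(\hat\jmath=j)+P_0(a_j\ge1)$, and averaging over $j$ gives the first bound.

Under $P_j$, the log odds of $Z_{ij}=1$ given the phase-one data are
$$\vartheta_i=\Delta_i\log\frac{1+b}{1-b}-2\varepsilon bX_i,\qquad|\vartheta_i|\le3b.$$
The first individual assay of $Z_{ij}$ contributes $\log\cosh(\vartheta_i/2)\le2b^2$ to $\mathrm{KL}(P_0\,\|\,P_j)$. Repeated assays and assays of other analytes contribute nothing. By the chain rule and Pinsker's inequality, $P_j(\hat\jmath=j)\le P_0(\hat\jmath=j)+b(E_0a_j)^{1/2}$. Averaging over $j$ and applying Jensen's inequality gives the second bound. ∎
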